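# Dithering the Model Instead of the Input: Dimension-Free Gray-Box Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online optimization of a nonlinear system whose input-output sensitivity is known up to $m$ constants that enter affinely. Objectives and disturbances may react to past inputs. We design a controller that runs a bank of model-based updates and explores only by randomizing the coefficients of their convex combination, so every input is feasible. Its dynamic regret is $\mathcal O(\sqrt{T(1+C_T)}+(m\log T)^{3/2}\sqrt T)$, where $C_T$ is the unknown path length. This is the rate of an exact model plus an additive calibration cost, with no dependence on the numbers of inputs, outputs, or disturbances. Against reactive environments, we prove that the calibration cost is optimal up to logarithmic factors, even when the objectives are smooth and share a minimizer.

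## 1. Introduction

Many decisions are made in closed loop with a physical system. An input is applied, the system responds under disturbances that nobody measures, and the resulting cost guides the next input. Improving the input requires the sensitivity of the output to the input, which must come from a model or from experiments on the running system.

He et al. (2024) combine the two sources. Their gray-box controller averages a model-based gradient with an estimate obtained by dithering all $p$ inputs, and it describes the model by the size of its error. An engineering model, however, is often wrong in a known way: a few gains or line impedances have not been calibrated. We ask what it costs to optimize with such a model.

### 1.1. Related Work

**Gray-box optimization.** The controller of He et al. (2024) has dynamic regret $\mathcal O(p^{2/3}T^{3/4}(1+C_T))$. Picallo et al. (2022) estimate the sensitivity recursively. Baumgärtner et al. (2026) bound the regret for models that are linear in unknown parameters, assuming zero-mean noise and a loss known before acting. Ryabchenko et al. (2026) and Chayti et al. (2026) use gradient side information to speed up zeroth-order optimization of a fixed objective.

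**Online control of unknown linear systems.** With adversarial convex costs, Cassel et al. (2022) obtain $\sqrt T$ regret under stochastic noise, and Hazan et al. (2020) obtain $T^{2/3}$ under adversarial disturbances. These works treat transients, which we do not. Their bounds grow with the dimension and concern a fixed comparator policy.

**Bandit convex optimization.** From function values alone, static regret $\tilde{\mathcal O}(p^{3/2}\sqrt T)$ is attainable (Bakhtiari et al., 2026). Rajaraman & Han (2026) prove a lower bound of order $p^{4/3}\sqrt T$, and arXiv:2612.49284 reports lower bounds of order $p^{3/2}\sqrt T$ by mt0-svg and by Peng and Wu. These do not cover a learner that also sees model gradients. For a known path length, Liu et al. (2025) obtain the rate $p^{5/3}C_T^{1/3}T^{2/3}$. With exact gradients, the optimal rate is $\sqrt{T(1+C_T)}$ (Zhang et al., 2018).

### 1.2. Motivations and Contributions

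If only $m$ constants are unknown, must exploration still cost a power of $p$, or a worse power of $T$? The obvious designs suggest so. Dithering the input to estimate the constants leads to the usual $T^{2/3}$ balance between excitation and accuracy. Treating a grid of models as bandit arms leads to $T^{(m+1)/(m+2)}$. Neither reaches $\sqrt T$, even for $m=1$.

We establish three results.

- A controller attains the exact-gradient dynamic regret plus $\tilde{\mathcal O}(m^{3/2}\sqrt T)$ in every dimension. It needs neither Lipschitz gradients nor knowledge of $C_T$, and it tolerates a misspecified family (Theorem 4.3).
- If the sensitivity is an analytic function of the measured input and output, then in fixed dimension the exact-gradient rate is attained up to logarithms without any model (Corollary 4.4).
- The exponent $3/2$ is optimal against reactive environments (Theorem 5.1). Calibration is therefore harder than a linear bandit with $m$ parameters, whose regret is $\tilde{\mathcal O}(m\sqrt T)$.

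Section 2 sets up the problem and Section 3 builds the controller. Sections 4 and 5 give the upper and lower bounds, and Section 6 lists what remains open. The main proofs are in the appendix.

## 2. Problem Formulation

The system has the steady-state map $y=h(u,d)$, with input $u\in\mathcal U\subset\mathbb R^p$, output $y\in\mathbb R^q$, and disturbance $d$. The reduced objective at time $k$ is $f_k(u)=\Phi_k(u,h(u,d_k))$. The model is a family of sensitivities

$$\hat H_k(u,\theta)=\hat H_{k,0}(u)+\sum_{j=1}^m\theta^{(j)}\hat H_{k,j}(u),\qquad\theta\in\Theta,$$

where $\Theta$ is the unit ball of a known norm on $\mathbb R^m$. Each $\theta$ predicts the gradient

$$g_k(u,\theta)=\nabla_u\Phi_k(u,y)+\hat H_k(u,\theta)^\top\nabla_y\Phi_k(u,y),\qquad y=h(u,d_k).\tag{1}$$

This prediction is affine in $\theta$. For a wrong $\theta$, it need not be the gradient of any function.

The horizon $T\ge3$ is known. At time $k$, the environment uses the past to choose $\Phi_k$, $d_k$, the maps $\hat H_{k,j}$, and a comparator $u_k^\circ\in\mathcal U$. Without seeing these, the controller draws $u_k\in\mathcal U$. It then observes $y_k$, the value and partial gradients of $\Phi_k$ at $(u_k,y_k)$, and the matrices $\hat H_{k,j}(u_k)$. Our controller uses only $f_k(u_k)$ and $g_k(u_k,\cdot)$.

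The constants $D,G,M>0$ and $\mathcal E\ge0$ below are known.

**Assumption 2.1.** The set $\mathcal U$ is convex and compact, of diameter at most $D$. Each $f_k$ is continuously differentiable near $\mathcal U$. On $\mathcal U$ it is convex and $|f_k|\le G$.

**Assumption 2.2.** For all $k$, $u\in\mathcal U$ and $\theta\in\Theta$, we have $\|g_k(u,\theta)\|\le M$.

**Assumption 2.3.** For some fixed $\theta^*\in\Theta$, the errors $\epsilon_k=\sup_{u\in\mathcal U}\|g_k(u,\theta^*)-\nabla f_k(u)\|$ always satisfy $\sum_{k=1}^T\epsilon_k\le\mathcal E$.

If the family contains the true sensitivity, then $\mathcal E=0$. We measure performance by

$$\mathrm{Reg}_T^d=\mathbb E\sum_{k=1}^T\big(f_k(u_k)-f_k(u_k^\circ)\big),\qquad C_T=\mathbb E\sum_{k=2}^T\|u_k^\circ-u_{k-1}^\circ\|.$$

Taking $u_k^\circ$ to minimize $f_k$ gives the benchmark of He et al. (2024).

By John's theorem, a linear change of parameters ensures $\mathbb B_m\subseteq\Theta\subseteq\sqrt m\,\mathbb B_m$, where $\mathbb B_m$ is the Euclidean unit ball. We assume this normalization. Since $\Theta$ is symmetric, the linear part $\Gamma$ of $g_k(u,\cdot)$ satisfies

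$$\|\Gamma\theta\|\le M\|\theta\|_\Theta\le M\|\theta\|.\tag{2}$$

## 3. Design of the Self-Calibrating Gray-Box Controller

Set

$$\ell=m\log T,\qquad R=4\sqrt\ell,\qquad B=G+MD,\qquad\eta=\frac{\ell}{BR^3\sqrt T+4DR\mathcal E}.$$

Let $\mathcal N_1\subset\Theta$ be a $1/T$-net in $\|\cdot\|_\Theta$ with at most $(3T)^m$ points. At time $k$, a subset $\mathcal N_k$ is still in use. The *bank* is $\mathcal A_k=\mathcal N_k\times\{0,\dots,\lceil\log_2T\rceil\}$.

Member $i=(\theta_i,n)$ has a proposal $x_{k,i}\in\mathcal U$, initially arbitrary, and a score $S_{k,i}$, initially zero. If $n\ge1$, it is a *tracker* with step size $\gamma_n=2^{n-1}D/(M\sqrt T)$. If $n=0$, it is the *monitor* of $\theta_i$.

Each iteration has four steps. We drop the index $k$ where possible.

**Step 1: Weighting.** For a distribution $\pi$ on $\mathcal A_k$, let $\mathrm{Cov}_\pi$ be the covariance of $\theta_i$ under $i\sim\pi$. Choose $\pi$ to maximize

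$$\Omega_k(\pi)=\sum_i\pi_iS_{k,i}-\sum_i\pi_i\log\pi_i+\log\det(I+T^2\mathrm{Cov}_\pi).\tag{3}$$

Whiten the parameters by setting

$$\bar\theta=\sum_i\pi_i\theta_i,\qquad\Lambda=(T^{-2}I+\mathrm{Cov}_\pi)^{1/2},\qquad a_i=\Lambda^{-1}(\theta_i-\bar\theta).$$

Every monitor proposes $\bar x$, the mean of the trackers' proposals under $\pi$ conditioned on the trackers. Hence $\sum_i\pi_ix_i=\bar x$.

**Step 2: Dithering the weights.** Independently draw $J\sim\pi$ and $\xi\sim N(0,I_m)$, and put $s=a_J/R+\xi$. With $\varphi$ the standard Gaussian density, compute

$$w_i=\frac{\varphi(s-a_i/R)}{\sum_j\pi_j\varphi(s-a_j/R)},\qquad u_k=\sum_i\pi_iw_ix_i,\qquad K=\sum_i\pi_iw_i(x_i-u_k)a_i^\top.\tag{4}$$

Apply $u_k$. It lies in $\mathcal U$ because $\sum_i\pi_iw_i=1$.

**Step 3: Scoring.** With $g_i=g_k(u_k,\theta_i)$, let

$$r_{k,i}=(1-w_i)f_k(u_k)+w_i\langle g_i,u_k-x_i\rangle+\Big[\langle g_i,Ka_i\rangle-Rf_k(u_k)\langle a_i,\xi\rangle\Big].\tag{5}$$

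Set $S_{k+1,i}=S_{k,i}+\psi(\eta r_{k,i})$, where $\psi$ clips its argument to $[-1,1]$.

**Step 4: Updating.** Each tracker moves to $x_{k+1,i}=\mathrm{Proj}_{\mathcal U}(x_{k,i}-\gamma_nw_ig_i)$. To obtain $\mathcal N_{k+1}$, delete every parameter whose monitor now has a score below $-2\ell$. If none is left, hold any feasible input until the end.

The first two terms of (5) estimate how much member $i$ claims to improve on the applied input. Under wrong models, all members could claim an improvement at once. The bracket prevents this. It is a predicted directional derivative minus a measured one, so it has mean zero for a correct model. Yet its average over the bank cancels the average claim, up to a negligible remainder, for every outcome of the draw.

The monitors keep the variance small. By convexity, proposing the mean input $\bar x$ is never worse in expectation than drawing $u_k$. A very negative monitor score therefore refutes its model. For the surviving models, the determinant in (3) keeps $\|a_i\|$ small, so all their trackers learn from every measurement.

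*Remark 3.1.* Several ingredients are borrowed. Smoothing exponential weights by a density ratio follows the kernel method of Bubeck et al. (2017). The Gaussian tilt in (4), whose derivative is a covariance, is that of stochastic localization (Eldan, 2013). The log-determinant of a covariance serves as a regularizer in Foster et al. (2020). The monitors adapt the abstention trick of Chernov & Vovk (2009), and the step-size grid is from Zhang et al. (2018). To our knowledge, the cancellation in (5) and the use of monitors to bound the variance are new.

## 4. Performance Certificates

Write $\mathbb E_k$ for the expectation over the draw at time $k$, given the past and the environment's choices at time $k$. The first lemma makes the discussion of (5) precise.

**Lemma 4.1.** *Let Assumptions 2.1 and 2.2 hold, and suppose that $\|a_i\|\le R$ for all $i\in\mathcal A_k$.*

*(a) For every outcome of the draw, $|\sum_i\pi_ir_{k,i}|\le MDR/T$.*

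*(b) We have $\mathbb E_kw_i=1$, $\mathbb E_kw_i^2\le3$, and $\mathbb E_kr_{k,i}^2\le V:=4B^2R^4$.*

*(c) If $\sup_{u\in\mathcal U}\|g_k(u,\theta_i)-\nabla f_k(u)\|\le\epsilon$, then every $u^\circ\in\mathcal U$ fixed before the draw satisfies*

$$\mathbb E_kf_k(u_k)-f_k(u^\circ)\le\mathbb E_kr_{k,i}+\mathbb E_k\big[w_i\langle g_i,x_i-u^\circ\rangle\big]+(1+R)D\epsilon.$$

*If this $i$ is a monitor, then also $\mathbb E_kr_{k,i}\ge-(1+R)D\epsilon$.*

*Proof.* Given in Appendix A.1. □

The second lemma supplies the hypothesis of the first. Let $\pi_t$ denote the weights at time $t$, and define

$$Z_k=\prod_{t<k}\ \sum_{i\in\mathcal A_t}\pi_{t,i}\,e^{\psi(\eta r_{t,i})}.$$

**Lemma 4.2.** *Every $i\in\mathcal A_k$ satisfies $\|a_i\|^2\le9\ell+\log Z_k$ and $S_{k+1,i}\le6\ell+\log Z_{k+1}$.*

*Proof.* Given in Appendix A.2. □

**Theorem 4.3.** *Under Assumptions 2.1–2.3, the controller of Section 3 applies only inputs in $\mathcal U$, and*

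$$\mathrm{Reg}_T^d\le4M\sqrt{TD(D+C_T)}+576\,(G+MD)(m\log T)^{3/2}\sqrt T+144\,D\sqrt{m\log T}\;\mathcal E.$$

*Proof.* Given in Appendix A.3. □

No dimension of the system appears in this bound, and $m$ does not multiply the path length. For a correct family, calibration therefore costs only a constant factor over the exact-gradient rate once $C_T$ is of order $(m\log T)^3$.

The matrices $\hat H_{k,j}$ may be computed from the measured output. A generic basis can then replace the model.

**Corollary 4.4.** *Let Assumption 2.1 hold, and let both partial gradients of $\Phi_k$ be bounded by a known $M_\Phi$. Suppose that for all $k$ and $u\in\mathcal U$,*

$$(u,h(u,d_k))\in[-1,1]^{p+q}\qquad\text{and}\qquad\nabla_uh(u,d_k)=\mathcal H(u,h(u,d_k)).$$

*Here $\mathcal H$ is fixed and unknown. Its entries are holomorphic and bounded by a known $\bar H$ on a known complex neighborhood of the cube. Then some controller achieves*

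$$\mathrm{Reg}_T^d=\mathcal O\Big(\sqrt{T(1+C_T)}+\sqrt T\,(\log T)^{3(p+q+1)/2}\Big),$$

*with a constant independent of $T$ and $C_T$.*

*Proof.* Given in Appendix A.4. □

After rescaling, this covers systems $y=h_0(u)+h_1(d)$ with analytic $h_0$ and arbitrary bounded $h_1$, whenever the reduced objectives are convex.

## 5. Worst-Case Evaluation

One might suspect that the exponent $3/2$ is an artifact of the design. The next result shows that no controller improves it.

**Theorem 5.1.** *Let $p\ge m\ge2^{11}\log T$ and $T\ge m^5$. Take $\mathcal U=\mathbb B_p$, $\Theta=\mathbb B_m$, $q=1$ and $\Phi_k(u,y)=y$. For every controller, there is an environment satisfying Assumptions 2.1–2.3 with $D=G=2$, $M=1$ and $\mathcal E=0$ in which*

$$\mathrm{Reg}_T^d\ge\frac{m^{3/2}\sqrt T}{256\log T}.$$

*All $f_k$ are $1$-smooth and have a common minimizer, which is the comparator.*

*Proof.* Given in Appendix A.5. □

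The disturbance in this construction contains the state of a Kalman filter that tracks what the controller has learned. Around the filter's estimate, the objective is a quadratic with a very weak tilt toward the optimum. A convex envelope hides the optimum itself, a device used for bandit problems by Bakhtiari et al. (2025). Here the model gradients must be kept uninformative as well.

**Corollary 5.2.** *Let $p\ge m$, $T\ge m^5$ and $0\le P\le T$. With the sets and constants $D,G,M,\mathcal E$ of Theorem 5.1, the minimax regret over environments with $C_T\le P$ is*

$$\sqrt{T(1+P)}+m^{3/2}\sqrt T,$$

*up to factors polylogarithmic in $T$.*

*Proof.* Theorem 4.3 gives the upper bound. For the first term of the lower bound, we use the block argument of Zhang et al. (2018). Let $f_k(u)=\pm u^{(1)}$, with independent signs drawn in advance and an exact model. Split the horizon into $n=1+\lfloor P/2\rfloor$ blocks of length at least $T/(2n)$, and compare with the best point of each block. Khintchine's inequality gives expected regret at least $\sqrt{nT}/2$.

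Theorem 5.1 gives the second term when $m\ge2^{11}\log T$. For smaller $m$, the second term is at most a polylogarithmic multiple of the first. □

## 6. Conclusion

A sensitivity model with $m$ uncalibrated constants gives the worst-case regret rate of an exact model, up to an additive cost $\tilde\Theta(m^{3/2}\sqrt T)$. All the necessary exploration can be done through the coefficients that combine model-based updates.

Three questions remain open.

- The bank has $T^{\mathcal O(m)}$ members, so its size is polynomial only for fixed $m$. We have no efficient implementation for large $m$ and report no experiments.
- Theorem 5.1 uses disturbances that react to past inputs. For sequences fixed in advance, Theorem 4.3 still holds, but we do not know whether $m^{3/2}$ can be reduced to $m$.
- The controller needs a bound on $\mathcal E$, and we do not claim that its dependence on $\mathcal E$ is optimal.

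## A. Appendix

Throughout, $\ell\ge m\ge1$ and $R\ge4$. With $\Xi=T^{-2}\Lambda^{-2}$, the definition of $a_i$ gives

$$\sum_i\pi_ia_i=0,\qquad\sum_i\pi_ia_ia_i^\top=I-\Xi\preceq I.\tag{6}$$

### A.1. Proof of Lemma 4.1

**(a)** The two terms of (5) that contain $f_k(u_k)$ have $\pi$-average zero, because $\sum_i\pi_iw_i=1$ and $\sum_i\pi_ia_i=0$.

Since (1) is affine, $g_i=\bar g+Wa_i$, where $\bar g=g_k(u_k,\bar\theta)$ and $W=\Gamma\Lambda$. By (4) and (6),

$$\sum_i\pi_iw_i\langle g_i,u_k-x_i\rangle=-\operatorname{tr}(W^\top K),\qquad\sum_i\pi_i\langle g_i,Ka_i\rangle=\operatorname{tr}\big(W^\top K(I-\Xi)\big).$$

Adding these identities gives

$$\sum_i\pi_ir_{k,i}=-\operatorname{tr}(W^\top K\Xi)=-\sum_i\pi_iw_i\langle W\Xi a_i,x_i-u_k\rangle.$$

By (2) and $\Lambda\succeq I/T$, we have $\|W\Xi\|=T^{-2}\|\Gamma\Lambda^{-1}\|\le M/T$. This proves (a).

**(b)** The denominator of $w_i$ in (4) is the density of $s$. Hence $\mathbb E_kw_i=1$, and $\mathbb E_kw_i^2$ is the mean of $w_i$ under $s\sim N(a_i/R,I)$.

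Write $w_i=e^{c_i}/\sum_j\pi_je^{c_j}$, where $c_i=\langle a_i,s\rangle/R-\|a_i\|^2/(2R^2)$. By Jensen's inequality and (6),

$$\sum_j\pi_je^{c_j}\ge e^{-m/(2R^2)}\ge e^{-1/32}.$$

Under $N(a_i/R,I)$, the mean of $e^{c_i}$ is $e^{\|a_i\|^2/R^2}\le e$. Thus $\mathbb E_kw_i^2\le e^{33/32}\le3$.

Since $\|Ka_i\|\le DR^2$, the four terms of (5) have $L^2$ norms at most $\sqrt2G$, $\sqrt3MD$, $MDR^2$ and $GR^2$. Their sum is at most $2BR^2$.

**(c)** Regard $u_k$ as a function of $s$. Differentiating (4) shows that its Jacobian is $K/R$. The map $s\mapsto f_k(u_k)$ is therefore continuously differentiable with bounded gradient. Gaussian integration by parts in $\xi$, conditionally on $J$, gives

$$\mathbb E_k\big[Rf_k(u_k)\langle a_i,\xi\rangle\big]=\mathbb E_k\langle\nabla f_k(u_k),Ka_i\rangle.$$

So the bracket in (5) has mean $\mathbb E_k\langle g_i-\nabla f_k(u_k),Ka_i\rangle$. Its absolute value is at most $RD\epsilon$, because (b), Cauchy–Schwarz and (6) give

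$$\mathbb E_k\|Ka_i\|\le D\sum_j\pi_j|\langle a_j,a_i\rangle|\le D\|a_i\|\le DR.$$

Next, $\mathbb E_kw_i=1$ and convexity imply

$$\begin{aligned}\mathbb E_kf_k(u_k)-f_k(u^\circ)&=\mathbb E_k\big[(1-w_i)f_k(u_k)+w_i(f_k(u_k)-f_k(u^\circ))\big]\\&\le\mathbb E_k\big[(1-w_i)f_k(u_k)+w_i\langle g_i,u_k-u^\circ\rangle\big]+D\epsilon.\end{aligned}$$

Splitting $u_k-u^\circ=(u_k-x_i)+(x_i-u^\circ)$ proves the first claim.

For a monitor, take $u^\circ=x_i=\bar x$. Since $\mathbb E_ku_k=\sum_j\pi_jx_j=\bar x$, the left side is nonnegative by Jensen's inequality. This proves the second claim. □

### A.2. Proof of Lemma 4.2

Let $L(\pi)$ be the log-determinant term of (3), and let $\Psi_k=\max\Omega_k$. We have $|\mathcal A_1|\le(3T)^mT\le T^{3m}$. Also $\operatorname{tr}\mathrm{Cov}_\pi\le m$, so $0\le L(\pi)\le m\log(1+T^2)\le3\ell$. Hence $\Psi_1\le6\ell$.

Let $\pi$ be the maximizer at time $k$. Any distribution $\pi'$ on $\mathcal A_k$, with mean parameter $\bar\theta'$, satisfies

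$$\mathrm{Cov}_{\pi'}=\sum_i\pi_i'(\theta_i-\bar\theta)(\theta_i-\bar\theta)^\top-(\bar\theta'-\bar\theta)(\bar\theta'-\bar\theta)^\top.$$

Since $\log\det$ is monotone and concave,

$$L(\pi')\le L(\pi)+\sum_i(\pi_i'-\pi_i)\|a_i\|^2,\tag{7}$$

with equality to first order in $\pi'-\pi$.

The entropy has infinite slope at the boundary of the simplex, while $L$ is smooth there. So $\pi$ has full support, and stationarity gives a constant $c$ with

$$\log\pi_i=S_{k,i}+\|a_i\|^2-c.\tag{8}$$

Averaging (8) under $\pi$ and using (6) yields

$$c=\Psi_k-L(\pi)+\sum_i\pi_i\|a_i\|^2\le\Psi_k+m.\tag{9}$$

Combining (7), (8) and the equality in (9), and then applying the Gibbs variational inequality, we obtain

$$\Omega_{k+1}(\pi')\le\Psi_k+\sum_i\pi_i'\psi(\eta r_{k,i})-\mathrm{KL}(\pi'\|\pi)\le\Psi_k+\log\frac{Z_{k+1}}{Z_k}$$

for every $\pi'$ on $\mathcal A_k$. As $\mathcal A_{k+1}\subseteq\mathcal A_k$, induction gives $\Psi_k\le6\ell+\log Z_k$. Taking $\pi'$ to be a point mass gives the bound on $S_{k+1,i}$.

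Finally, apply (8) to the monitor of $\theta_i$. It has the same vector $a_i$, a weight at most one, and a score at least $-2\ell$. Therefore $\|a_i\|^2\le c+2\ell\le9\ell+\log Z_k$. □

### A.3. Proof of Theorem 4.3

Let $\vartheta\in\mathcal N_1$ be within $1/T$ of $\theta^*$ in $\|\cdot\|_\Theta$. By (2), its gradient error at time $k$ is at most $\epsilon_k'=\epsilon_k+M/T$, and $\sum_k\epsilon_k'\le\mathcal E+M$. The choice of $\eta$ ensures

$$\eta^2VT\le\ell/4,\qquad\eta(1+R)D(\mathcal E+M)\le\ell/3.\tag{10}$$

The second inequality uses $1+R\le5R/4$ and $BR^3\sqrt T\ge4DRM$.

Call time $k$ *regular* if $\vartheta\in\mathcal N_t$ and $\log Z_t\le2\ell$ for all $t\le k$. This is decided before the draw at time $k$, and time 1 is regular. Let $\tau\le T$ be the last regular time. At regular times, Lemma 4.2 gives $\|a_i\|^2\le11\ell\le R^2$, so Lemma 4.1 applies.

**Irregular times are unlikely.** The function $\psi$ is odd, and $e^{\psi(x)}\le1+x+x^2$ for all real $x$. Let $i_0$ be the monitor of $\vartheta$. At a regular time, Lemma 4.1 gives

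$$\mathbb E_k\frac{Z_{k+1}}{Z_k}\le\exp\Big(\frac{\eta MDR}{T}+\eta^2V\Big),\qquad\mathbb E_ke^{-\psi(\eta r_{k,i_0})}\le\exp\big(\eta(1+R)D\epsilon_k'+\eta^2V\big).$$

In each inequality, the exponents on the right are fixed before the draw, and by (10) they sum over time to at most $\ell$. The corresponding stopped supermartingales give

$$\mathbb EZ_{\tau+1}\le e^\ell,\qquad\mathbb Ee^{-S_{\tau+1,i_0}}\le e^\ell.\tag{11}$$

If $\tau<T$, one of these two variables exceeds $e^{2\ell}$. By Markov's inequality, $\mathbb P(\tau<T)\le2e^{-\ell}\le2/T$. Times after $\tau$ thus contribute at most $4G$ to the regret.

**Scores of the correct trackers.** Let $i=(\vartheta,n)$ with $n\ge1$. Since $x\le\psi(x)+x^2$, Lemma 4.2, (10), (11) and Jensen's inequality give

$$\eta\,\mathbb E\sum_{k\le\tau}r_{k,i}\le\mathbb ES_{\tau+1,i}+\frac\ell4\le6\ell+\log\mathbb EZ_{\tau+1}+\frac\ell4\le8\ell.\tag{12}$$

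**Tracking error.** Projection is nonexpansive, so

$$w_i\langle g_i,x_{k,i}-u_k^\circ\rangle\le\frac{\|x_{k,i}-u_k^\circ\|^2-\|x_{k+1,i}-u_k^\circ\|^2}{2\gamma_n}+\frac{\gamma_n}2M^2w_i^2.$$

Replacing $u_k^\circ$ by $u_{k+1}^\circ$ changes a squared distance by at most $2D\|u_{k+1}^\circ-u_k^\circ\|$. Summing and using $\mathbb E_kw_i^2\le3$ gives

$$\mathbb E\sum_{k\le\tau}w_i\langle g_i,x_{k,i}-u_k^\circ\rangle\le\frac{D(D+C_T)}{\gamma_n}+\frac32\gamma_nM^2T.\tag{13}$$

Put $\gamma^*=\sqrt{D(D+C_T)}/(M\sqrt T)$. Since $C_T\le(T-1)D$, some $n$ satisfies $\gamma^*/2<\gamma_n\le\gamma^*$. For this $n$, (13) is at most $4M\sqrt{TD(D+C_T)}$.

**Combining the bounds.** Sum Lemma 4.1(c) over the regular times, and insert (10), (12) and (13):

$$\mathrm{Reg}_T^d\le4M\sqrt{TD(D+C_T)}+\frac{8\ell}\eta+\frac{\ell}{3\eta}+4G.$$

The last three terms total at most $9\ell/\eta=576B\ell^{3/2}\sqrt T+144D\sqrt\ell\,\mathcal E$. □

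### A.4. Proof of Corollary 4.4

The neighborhood contains a product of closed Bernstein ellipses with a known parameter $\varrho>1$. By Cauchy's estimate, the Chebyshev coefficient with multi-index $\alpha$ of any entry of $\mathcal H$ is at most $2^{p+q}\bar H\varrho^{-|\alpha|_1}$ in absolute value. Truncation at degree $N=\mathcal O(\log T)$ in each variable therefore approximates $\mathcal H$ on the cube within $1/T$ in operator norm.

Let $\Theta$ be the set of matrix polynomials of this degree whose operator norm on the cube is at most $\sqrt{pq}\,\bar H+1$. It is the unit ball of a norm in dimension $m=pq(N+1)^{p+q}$. Define $\hat H_k(u,\theta)=\theta(u,h(u,d_k))$, which the controller evaluates from $(u_k,y_k)$.

Assumptions 2.2 and 2.3 hold with $M=M_\Phi(\sqrt{pq}\,\bar H+2)$ and $\mathcal E=M_\Phi$. Theorem 4.3 gives the result. □

### A.5. Proof of Theorem 5.1

The objectives will depend only on the first $m$ inputs, so we take $p=m$. Set

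$$\rho^2=\frac1{16m},\quad\nu^2=\frac1{4\log T},\quad\beta^2=\frac{\log T}{4m},\quad\lambda=128\beta^2,\quad b=\frac{m^{5/2}}{16\sqrt T\log^2T}.$$

The hypotheses imply $\rho^2\le\beta^2\le2^{-13}$, $\lambda\le1/64$ and $b\le1/16$.

Independently draw $\theta\sim N(0,\rho^2I)$ and $\zeta_1,\dots,\zeta_T\sim N(0,\nu^2)$. Each realization will define an admissible environment, so it suffices to bound the regret averaged over realizations.

**The environment.** Start from $\mu_1=0$ and $\Sigma_1=\rho^2I$. With $v_k=u_k-\mu_k$, update

$$\Sigma_{k+1}^{-1}=\Sigma_k^{-1}+\frac{4b^2\lambda^2}{\nu^2}v_kv_k^\top,\qquad\mu_{k+1}=\mu_k-\frac{2b\lambda}{\nu^2}\Sigma_{k+1}v_k\big(y_k-b\|v_k\|^2\big).\tag{14}$$

Write $z_k=\theta-\mu_k$, and define

$$Q_k(u)=b\|u-\mu_k\|^2-2b\lambda\langle u-\mu_k,z_k\rangle,\qquad Q'(u)=2b\|u-\theta\|^2-b\beta^2.$$

Let $F_k$ be the largest convex function on $\mathbb R^m$ below both $Q_k$ and $Q'$. Its conjugate is the maximum of their conjugates, which is $1/(4b)$-strongly convex. Hence $F_k$ is $4b$-smooth.

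If $\|\theta\|\le1/2$, $\|z_k\|\le1/2$ and $|\zeta_k|\le1$, the environment uses

$$h(u,d_k)=F_k(u)+\zeta_k,\qquad\hat H_k(u,\vartheta)^\top=g_k(u,\vartheta)=\nabla F_k(u)-2b\lambda(\vartheta-\theta).\tag{15}$$

Otherwise it sets both to zero. This is a fixed map $h$ with disturbance $d_k=(\theta,\mu_k,\zeta_k)$. Take $\theta^*=u_k^\circ=\theta$ if $\|\theta\|\le1/2$, and zero otherwise. Then $\mathcal E=0$.

In case (15), we have $\min Q_k=-b\lambda^2\|z_k\|^2\ge-b\beta^2/2$. Thus $F_k\ge-b\beta^2=Q'(\theta)$, and $\theta$ minimizes $F_k$ with value $-b\beta^2$. On the unit balls,

$$F_k\le Q'\le4.5b,\qquad\|\nabla F_k\|\le6b,\qquad\|g_k\|\le6b+3b\lambda\le1.$$

All assumptions hold, and the regret at every time is nonnegative.

**Where the optimum is invisible.** Fix $u$, and write $v=u-\mu_k$ and $z=z_k$. We claim that

$$|\langle v,z\rangle|\le\beta\|v\|\quad\text{and}\quad\tfrac18\le\|z\|\le\tfrac12\tag{16}$$

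imply $F_k(u)=Q_k(u)$ and $\nabla F_k(u)=\nabla Q_k(u)$.

Let $A$ be the tangent plane of $Q_k$ at $u$. Completing the square gives

$$\begin{aligned}\max(A-Q')&=b\beta^2+A(\theta)+\frac{\|\nabla Q_k(u)\|^2}{8b}\\&=b\Big[\beta^2+(2-\lambda)\langle v,z\rangle-\tfrac12\|v\|^2-\big(2\lambda-\tfrac12\lambda^2\big)\|z\|^2\Big]\\&\le b\Big[\beta^2+2\beta^2-\tfrac32\cdot\tfrac{\lambda}{64}\Big]=0.\end{aligned}$$

So $A\le F_k\le Q_k$, with equality at $u$, which proves the claim.

Consequently, in case (15) and under (16), the feedback at $u_k$ is

$$y_k=Q_k(u_k)+\zeta_k,\qquad g_k(u_k,\vartheta)=2bv_k-2b\lambda(\vartheta-\mu_k).\tag{17}$$

The regret at that time is

$$Q_k(u_k)+b\beta^2\ge b\big(\|v_k\|^2-2\lambda\beta\|v_k\|+\beta^2\big)\ge\frac b2\big(\|v_k\|^2+\beta^2\big).\tag{18}$$

**An ideal run.** Fix the controller's random seed, and consider a run that always returns the feedback (17). The model gradients in (17) are determined by $u_k$ and the past. The innovation

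$$y_k-b\|v_k\|^2=-2b\lambda\langle v_k,\theta-\mu_k\rangle+\zeta_k$$

is a linear Gaussian measurement of $\theta$. Hence (14) is the exact posterior recursion, and $z_k\sim N(0,\Sigma_k)$ given the past observations and $u_k$.

Let $\kappa$ be the last $k\le T$ with $\sum_{t<k}\|v_t\|^2\le T\beta^2$. The event $k\le\kappa$ depends only on past observations. On this event,

$$\operatorname{tr}\Sigma_k^{-1}\le16m^2+\frac{4b^2\lambda^2}{\nu^2}T\beta^2=32m^2.$$

Together with $\Sigma_k\preceq\rho^2I$ and Cauchy–Schwarz, this gives $1/32\le\operatorname{tr}\Sigma_k\le1/16$. By the Gaussian Poincaré inequality, the conditional mean of $\|z_k\|$ lies in $[32^{-1/2}-\rho,\,1/4]$.

Note that $\beta^2/(2\rho^2)=1/(2\nu^2)=2\log T$. By Gaussian concentration, each of the following has conditional probability at most $2/T^2$:

- $\|z_k\|$ differs from its conditional mean by more than $\beta$;
- $|\langle v_k,z_k\rangle|>\beta\|v_k\|$;
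- $|\zeta_k|>1$.

Since $\rho\le\beta<0.012$, with probability at least $1-6/T\ge1/2$ both (16) and $|\zeta_k|\le1$ hold for all $k\le\kappa$. As $z_1=\theta$, this includes $\|\theta\|\le1/2$.

**The actual run.** On this event, induction using (17) shows that the actual and ideal runs agree through time $\kappa$. Either $\kappa=T$ or $\sum_{k\le\kappa}\|v_k\|^2>T\beta^2$. In both cases, (18) gives regret at least $bT\beta^2/2$.

The regret is nonnegative at all other times and on all other outcomes. Its average is therefore at least

$$\frac{bT\beta^2}{4}=\frac{m^{3/2}\sqrt T}{256\log T}.\qquad\square$$
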